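# Barrier strategies in the dividends problem with a terminal value, without convexity assumptions on the jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study de Finetti's dividends problem with a terminal value at ruin for a spectrally negative Lévy process. Barrier strategies are known to be optimal, apart from a degenerate case, when the Lévy measure has a log-convex tail. We prove their optimality in three situations where no such shape is required. For an arbitrary Lévy measure and a given terminal value, a barrier strategy is optimal once the Gaussian coefficient is large enough. If there is a Gaussian part, the jumps have bounded variation and an explicit exponential moment inequality holds, it is optimal for all terminal values. Under regularity conditions which, in the Cramér–Lundberg model, cover phase-type and lognormal claims, it is optimal for all sufficiently negative terminal values. We also show that, for a given process and discount rate, a barrier strategy or immediate liquidation is optimal for every terminal value if and only if the scale function has a log-convex derivative.

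*Keywords:* Lévy process; stochastic control; dividend problem; scale function; log-convexity

*2020 Mathematics Subject Classification:* Primary 60G51; Secondary 93E20, 91G05

## 1. Introduction

This paper concerns the version of de Finetti's dividends problem [6] studied by Loeffen [12], in which a fixed amount is received or paid at ruin. The surplus before dividends is a spectrally negative Lévy process $X$ with non-monotone paths, on a filtered space satisfying the usual conditions. It starts from $x$ under $P_x$. Its triplet is $(\gamma,\sigma,\nu)$, with $\nu$ carried by $(0,\infty)$, and its Laplace exponent is
$$\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2-\int\big(1-e^{-\theta y}-\theta y1_{\{y<1\}}\big)\,\nu(dy).$$
Put $c=\gamma+\int_{(0,1)}y\,\nu(dy)\in(-\infty,\infty]$ and $\lambda=\nu(0,\infty)$. We call $X$ a *Cramér–Lundberg process* if $\sigma=0$ and $\lambda<\infty$. The words increasing and decreasing are used in the weak sense.

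A strategy $\pi$ is an increasing, left-continuous, adapted process $L$ with $L_0=0$. The controlled surplus is $U=X-L$ and the ruin time is $\tau=\inf\{t>0:U_t<0\}$. The strategy is admissible if $L_{t+}-L_t\le U_t\vee0$ for $t\le\tau$. Given a discount rate $q>0$ and a terminal value $S\in\mathbb R$, its value is
$$v_\pi(x)=E_x\Big[\int_{[0,\tau]}e^{-qt}\,dL_t+Se^{-q\tau}\Big],$$
with $v_\pi=S$ on $(-\infty,0)$. Let $v_*$ be the supremum over admissible strategies. We call $\pi$ *optimal* if $v_\pi(x)=v_*(x)$ for all $x\ge0$.

The *barrier strategy* at $a\ge0$ is $L_t=(\sup_{s<t}X_s-a)\vee0$, and its value is denoted by $v_a$. The *take-the-money-and-run strategy* pays out everything and forces ruin at once, so its value is $x+S$. It differs from the barrier strategy at $0$ only for Cramér–Lundberg processes.

The main theorem of [12] says that one of these strategies is optimal when $\nu$ has a completely monotone density. Our first result makes no convexity assumption on $\nu$. Let $\Phi$ be the positive root of $\psi(\theta)=q$. We say that *(L) holds with exponent* $\eta>0$ if $\int_1^\infty e^{\eta y}\nu(dy)<\infty$ and $\psi(-\eta)>q$.

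**Theorem 1.**

(i) *Let $\gamma$, $\nu$, $q$ and $S$ be arbitrary. There is $\sigma_0$ such that a barrier strategy is optimal for every $\sigma\ge\sigma_0$.*

(ii) *Suppose that $\sigma>0$, $c<\infty$ and*
$$\int(e^{\beta y}-1)\,\nu(dy)\le q,\qquad\text{where }\beta=\frac{2c}{\sigma^2}+\Phi. \tag{1}$$
*Then a barrier strategy is optimal for every $S\in\mathbb R$.*

(iii) *In each of the following cases there is $S_0$ such that a barrier strategy is optimal for every $S\le S_0$. In (b) and (c), $X$ is a Cramér–Lundberg process and $\nu$ has a density $\rho$ that is locally absolutely continuous on $[0,\infty)$.*

* (a) *$\sigma>0$, $c<\infty$ and (L) holds.*
* (b) *(L) holds with exponent $\eta$, and $\rho'(x)=O(e^{-\eta x})$ as $x\to\infty$.*
* (c) *The function $g=-\rho'$ is continuous and strictly positive for large $x$. As $x\to\infty$, we have $g(x-y)/g(x)\to1$ for each $y$, and $\rho(x/2)^2=o(g(x))$. For large $x$ and $0\le y\le x/2$, we have $g(x-y)\le h(y)g(x)$, where $h$ is increasing and $\int_0^\infty h\rho<\infty$.*

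Since $\beta\to0$ as $\sigma\to\infty$, part (ii) shows that $\sigma_0$ in (i) can be chosen independently of $S$ when $c<\infty$ and $\int_1^\infty e^{\eta y}\nu(dy)<\infty$ for some $\eta>0$. Condition (1) allows even deterministic claims. For $\nu=\delta_1$, $c=6/5$, $q=1/10$ and $\sigma\ge8$, the bound $\psi(\theta)\ge32\theta^2+\theta/5$ gives $\beta<0.091<\log1.1$.

Case (iii)(b) includes phase-type claims and gamma claims with shape at least one. Case (iii)(c) applies, with $h$ constant, when $g$ is continuous and regularly varying with index less than $-2$. It also includes lognormal claims: there $0\le-(\log g)'(x)\le Cx^{-1}\log x$ for large $x$, so $h(y)=(y\vee e)^{2C}$ will do.

Our second result identifies exactly when the conclusion of [12] holds for a given process. The $q$-scale function $W$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$.

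**Theorem 2.** *Fix $X$ and $q>0$.*

(i) *The following are equivalent.*

* (a) *For every $S$, a barrier strategy or the take-the-money-and-run strategy is optimal.*
* (b) *The same holds for a dense set of $S\in\mathbb R$.*
* (c) *$W$ has a log-convex derivative on $(0,\infty)$.*

*When they hold, a barrier strategy is optimal unless $X$ is a Cramér–Lundberg process and $S>c/q$. In that case the take-the-money-and-run strategy is optimal.*

(ii) *A barrier strategy is optimal for all sufficiently negative $S$ if and only if $W$ has a log-convex derivative on some half-line $(x_0,\infty)$.*

Azcue and Muler [4] showed that barrier strategies can fail for gamma claims. For $S=0$, Loeffen [11] proved optimality for completely monotone densities, building on [2], and Kyprianou, Rivero and Song [10] extended this to log-convex densities. The widest published class of Lévy measures that we know of is that of Loeffen and Renaud [14], who assume a log-convex tail. They also allow an affine penalty, which we do not treat. The same assumption is used in the recent paper [13].

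Avram, Palmowski and Pistorius [2, 3] give necessary and sufficient conditions for a fixed penalty, which have to be checked on the candidate value function. In a renewal model with increasing claim hazard rate, Miao [15] shows that only exponential claims make barriers optimal for all premium rates, discount rates and horizons. Theorem 1 instead fixes $\nu$ and finds ranges of parameters in which barriers are optimal. Part (i) establishes in general an effect observed numerically in [11] for Erlang claims, where increasing $\sigma$ restores optimality.

The implication (c)⇒(a) in Theorem 2 is essentially contained in [12] and [14], where (c) is derived from the respective assumptions on $\nu$. To our knowledge the converse, Theorem 2(ii) and Theorem 1 are new. Section 2 proves the required properties of $W$, and Section 3 proves the theorems.

## 2. Scale functions

Write $d=\sigma^2/2$, $\bar\nu(x)=\nu(x,\infty)$, $f=q+\bar\nu$ and $Z(x)=1+q\int_0^xW$. A hat denotes a Laplace transform and $*$ denotes convolution on $[0,\infty)$. The following facts can be found in [9, Chapter 8] and [12, Section 2].

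The function $W$ is log-concave on $(0,\infty)$. We write $W'$ for its right derivative, which is right-continuous and has at most countably many discontinuities. The ratio $W'/W$ decreases to $\Phi$. If $\sigma>0$, then $W\in C^2(0,\infty)$ by [5]. We have $W(0)=1/c$ if $X$ has bounded variation, and $W(0)=0$ otherwise. The limit $W'(0+)$ equals $1/d$ if $\sigma>0$, equals $(\lambda+q)/c^2$ in the Cramér–Lundberg case, and is infinite otherwise.

For $0<\delta<x$ and $t>0$, the stopping time $T=t\wedge\inf\{s:|X_s-X_0|>\delta\}$ satisfies
$$E_x[e^{-qT}W(X_T)]=W(x),\qquad E_x[e^{-qT}Z(X_T)]=Z(x). \tag{2}$$
If $\tau_0^-$ is the first time $X$ goes below $0$, then
$$p(x):=E_x[e^{-q\tau_0^-}]=Z(x)-\frac q\Phi W(x),$$
and $p$ is strictly positive and decreases to $0$.

We shall work with
$$n=W'-\Phi W=-\frac{\Phi}{q}\,p'\quad\text{on }(0,\infty),$$
extended by $0$ to $(-\infty,0)$. This function is integrable. It is also strictly positive: $n/W$ is decreasing, so a zero of $n$ would make $p$ eventually constant. Direct expansion gives, wherever the derivatives exist,
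$$(W')^2(\log W')''=W'\,(n''-\Phi n')-(n')^2. \tag{3}$$

When $c<\infty$, put $\omega(x)=\int_{(x,\infty)}e^{-\Phi(y-x)}\nu(dy)\le\bar\nu(x)$. Using $q=\psi(\Phi)$ and Fubini's theorem, we find
$$\kappa(\theta):=\frac{\psi(\theta)-q}{\theta-\Phi}=d\theta+c+d\Phi-\hat\omega(\theta),\qquad W(0)+\hat n(\theta)=\frac1{\kappa(\theta)}. \tag{4}$$

**Proposition 1.** *Let $\sigma>0$ and $c<\infty$. Then $n\in C^1[0,\infty)$, $n'$ is locally absolutely continuous, and*
$$dn'+d\beta n=\omega*n, \tag{5}$$
$$dn''+cn'=qn+\frac{\bar\nu}{d}+\bar\nu*n'\quad\text{a.e.} \tag{6}$$
*If (1) holds, then $W'$ is log-convex on $(0,\infty)$.*

*Proof.* Since $\psi(\theta)-q=\theta(d\theta+c-\hat f(\theta))$, Laplace inversion gives $dW'(x)=1+\int_0^x(f*W'-cW')$. Hence $W'\in C^1[0,\infty)$ and
$$dW''+cW'=f*W'. \tag{7}$$
The right side is locally absolutely continuous, with derivative $f/d+f*W''$. Differentiating (7) and subtracting $\Phi$ times (7) gives $dn''+cn'=f/d+f*n'$. This is (6), because $n(0)=1/d$. Equation (5) follows by inverting (4).

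By (5), $e^{\beta x}n(x)$ is increasing, so $n(x-y)\le e^{\beta y}n(x)$ for all $y>0$. By Fubini's theorem, the right side of (6) equals
$$qn(x)+\int\big(n(x)-n(x-y)\big)\,\nu(dy)\ \ge\ n(x)\Big(q-\int(e^{\beta y}-1)\,\nu(dy)\Big).$$
Under (1) we therefore have $dn''+cn'\ge0$, so $e^{cx/d}n'(x)$ is increasing. If $n'$ were nonnegative at some point, $n$ would be increasing from there on. This is impossible, since $n$ is strictly positive and integrable. Thus $n'<0$.

Using $n''\ge-(c/d)n'$ and then (7), we see that the right side of (3) is at least
$$-n'\,(\beta W'+n')=-n'\,\Big(W''+\frac cdW'\Big)=-\frac{n'}{d}\,(f*W')\ge0.$$
As $(\log W')'$ is locally absolutely continuous, $\log W'$ is convex. ∎

**Proposition 2.** *In each case of Theorem 1(iii), $W$ has a log-convex derivative on some half-line.*

*Proof.* We may assume $\nu\ne0$, since otherwise Proposition 1 applies. By (4), $n$ solves the renewal equation $n=z+m*n$, where

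* $z(x)=e^{-\beta x}/d$ and $m=z*\omega$ in case (a);
* $z=\omega/c^2$ and $m=\omega/c$ in cases (b) and (c).

In the last two cases $\omega'=\Phi\omega-\rho$. Hence $n\in C^1[0,\infty)$, $n'$ is locally absolutely continuous, and
$$cn'=\frac{\omega'}c+\omega(0)n+\omega'*n,\qquad cn''=\frac{\omega''}c+\omega(0)n'+\omega'(0)n+\omega''*n. \tag{8}$$
In all cases it suffices to show that the right side of (3) is eventually positive.

*Cases (a) and (b).* Choose $R\in(0,\eta)$ with $\psi(-R)=q$, so that $\kappa(-R)=0$. In case (a) this says $d(\beta-R)=\hat\omega(-R)>0$, so $\beta>R$. In both cases $e^{Rx}m(x)$ is a probability density with finite mean, and $e^{Rx}z(x)$ is continuous and decays exponentially. The key renewal theorem [7, Chapter XI] gives $e^{Rx}n(x)\to C\in(0,\infty)$.

The functions $\bar\nu$ and $\omega$ are locally integrable and $O(e^{-\eta x})$ at infinity. In case (b) so are $\omega'$ and $\omega''$. Dominated convergence in (5) and (6), or in (8), shows that $e^{Rx}n'(x)$ and $e^{Rx}n''(x)$ have finite limits. Integrating over $(x,\infty)$ identifies these limits as $-RC$ and $R^2C$. Therefore
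$$n''-\Phi n'\sim R(R+\Phi)Ce^{-Rx},\qquad (n')^2=O(e^{-2Rx}).$$
Since $W'\to\infty$, the right side of (3) is eventually positive.

*Case (c).* Here $\int m=1-\kappa(0)/c<1$, because $\kappa(0)=q/\Phi$. Thus $N:=cn=\sum_{j\ge1}m^{*j}$ is bounded and satisfies $N=m+m*N$.

Integrating the assumptions on $g$ gives $\rho(x-y)/\rho(x)\to1$, and $\rho(x-y)\le h(y)\rho(x)$ for large $x$ and $y\le x/2$. Hence $m\sim\rho/(c\Phi)$ and $m'=O(\rho)$. Splitting convolutions at $x/2$ shows that the convolution of two bounded $O(\rho)$ functions is $O(\rho)$. It also shows that $m*m\sim2m\int m$.

So $m_0=m/\int m$ is a bounded subexponential density. Kesten's bound for such densities ([1], [8, Section 4.2]) states that, for each $\varepsilon>0$, there are $C$ and $x_1$ with $m_0^{*j}(x)\le C(1+\varepsilon)^jm_0(x)$ for all $j\ge1$ and $x\ge x_1$. It follows that $N=O(\rho)$. By (8), $N'=O(\rho)$ as well, and $N''$ is continuous for large $x$.

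Let $\mathcal Du=u''-\Phi u'$, so that $\mathcal Dm=g/c$. Write
$$N(x)=m(x)+\int_0^{x/2}\big[m(y)N(x-y)+N(y)m(x-y)\big]\,dy$$
and apply $\mathcal D$. For large $x$ this gives
$$\mathcal DN(x)=\frac{g(x)}c+\int_0^{x/2}\Big[m(y)\,\mathcal DN(x-y)+N(y)\frac{g(x-y)}c\Big]dy+\big((mN)'-\Phi mN\big)(x/2).$$
The last term is $O(\rho(x/2)^2)=o(g(x))$. By dominated convergence, $Q=\mathcal DN/g$ therefore satisfies
$$Q(x)=J(x)+\int_0^{x/2}m(y)\frac{g(x-y)}{g(x)}Q(x-y)\,dy,\qquad J(x)\to J_\infty=\frac{1+\int N}{c}>0.$$

The total mass of the kernel in this equation tends to $\int m<1$. So, for large $x$, $|Q(x)|\le C+\vartheta\sup_{[x/2,x]}|Q|$ with $\vartheta<1$, and $Q$ is bounded near infinity. Fatou's lemma now gives $\liminf Q\ge J_\infty+(\int m)\liminf Q$, whence $\liminf Q>0$.

Finally, $\log g(x)=o(x)$, $W'$ grows at least as fast as a multiple of $e^{\Phi x}$, and $n'$ is bounded. So the right side of (3) tends to infinity. ∎

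For an arbitrary Lévy measure, define
$$k(x)=qx-\gamma+\int\big(x\wedge y-y1_{\{y<1\}}\big)\,\nu(dy),\qquad x>0.$$
This function does not depend on $\sigma$. It is integrable at $0$ and satisfies $k'=f\ge q$ a.e. Moreover, $\psi(\theta)-q=\theta^2(d-\hat k(\theta))$.

**Proposition 3.** *Fix $\gamma$, $\nu$, $q$ and $A>0$, and let $d\to\infty$. Uniformly on $(0,A]$,*
$$dW'(x)=1+\frac1d\int_0^xk+O(d^{-2}).$$
*On $[A/4,A]$, both $W''$ and its Lipschitz constant are $O(d^{-2})$.*

*Proof.* For functions on $(0,A]$, put $\|u\|=\int_0^A|u|+\operatorname{ess\,sup}x|u(x)|$. The identity $x(u_1*u_2)=(xu_1)*u_2+u_1*(xu_2)$ shows that $\|u_1*u_2\|\le\|u_1\|\,\|u_2\|$.

Since $\int(1\wedge y^2)\nu(dy)<\infty$, both $k$ and $k_1=k+xf$ have finite norm, and $xk(x)=\int_0^xk_1$. Laplace inversion gives the Volterra equation $dW'=1+k*W'$. For $d>2\|k\|$, its solution is
$$dW'(x)=1+\int_0^xz,\qquad z=\sum_{j\ge1}d^{-j}k^{*j}.$$
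We have $\|z-k/d\|=O(d^{-2})$, which proves the first claim.

Next, $xk^{*j}=j\,(xk)*k^{*(j-1)}$. Hence $xz$ is absolutely continuous, with derivative $\sum_{j\geq1} jd^{-j}k_1*k^{*(j-1)}$ of norm $O(1/d)$. Consequently $xz$ and $x^2z'=x(xz)'-xz$ are essentially bounded by $O(1/d)$. As $z=dW''$, the second claim follows. ∎

## 3. Proofs of Theorems 1 and 2

As in [2, 11, 12], we select the best barrier and then verify its optimality. The following verification lemma requires no differentiability. It is proved in Appendix A; see [3] for related statements.

**Lemma 1.** *Let $w=S$ on $(-\infty,0)$. Suppose that $w$ is continuous on $[0,\infty)$, that $w(0)\ge S$, and that $w(x)-x$ is increasing and bounded on $[0,\infty)$. Suppose also that*
$$E_x[e^{-qT}w(X_T)]\le w(x) \tag{9}$$
*for all $x>0$ and all $T$ as in (2). Then $w\ge v_*$ on $[0,\infty)$.*

Define
$$\zeta(x)=\zeta_S(x)=\frac{1-qSW(x)}{W'(x)}\quad(x>0),\qquad\zeta(0)=\zeta(0+).$$
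The value of the barrier strategy at $a$ is
$$v_a(x)=\begin{cases}SZ(x)+\zeta(a)W(x),&x\le a,\\ v_a(a)+x-a,&x>a.\end{cases} \tag{10}$$
For $W\in C^1(0,\infty)$ this is [12, Proposition 2]. For general $X$ and $a>0$, with the right derivative, it follows from [9, Theorems 8.10 and 10.3]. For $a=0$ it says that $v_0(0)$ is $(c+\lambda S)/(\lambda+q)$ in the Cramér–Lundberg case and $S$ otherwise.

Note that $\zeta(0)<0$ exactly when $X$ is a Cramér–Lundberg process and $S>c/q$.

Following [12, Proposition 3], we observe that $\zeta+qS/\Phi=(1+qSn/\Phi)/W'$. This expression tends to $0$ at infinity. It is strictly positive at arbitrarily large points, because $n$ is integrable. Hence *$\zeta$ has a largest maximizer on every half-line $[x_0,\infty)$ on which it is continuous*.

The next lemma is [12, Lemma 2] without its smoothness assumption. The proof recasts the comparison of barriers in [11] as an envelope argument.

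**Lemma 2.** *Suppose that $a$ maximizes $\zeta$ on $[0,\infty)$ and that $\zeta$ is decreasing on $[a,\infty)$. If $\zeta(a)\ge0$, the barrier strategy at $a$ is optimal. If $a=0$ and $\zeta(0)<0$, the take-the-money-and-run strategy is optimal.*

*Proof.* Let $w$ be the value of the strategy in question. Then $w(0)=S+\zeta(a)^+W(0)\ge S$, and $w'-1=(\zeta(a)-\zeta)W'\ge0$ on $(0,a)$. So only (9) needs checking.

Fix $x>0$, and put $b=x\vee a$ and $D=w-SZ-\zeta(b)W$. Then $D=0$ on $(-\infty,0)$ and $D(0)\ge0$. Also,
$$D'(y)=\big(\zeta(y\vee a)-\zeta(b)\big)W'(y)\qquad\text{for a.e. }y>0.$$
Thus $D$ increases on $(-\infty,b]$ and decreases on $[b,\infty)$. If $x<a$, then $D$ vanishes on $(-\infty,b]$. In either case $D\le D(x)$ everywhere and $D(x)\ge0$.

Hence $w\le SZ+\zeta(b)W+D(x)$, with equality at $x$. Now (9) follows from (2). ∎

**Proof of Theorem 2.** Let $\varphi=W'\circ W^{-1}$. Then $W$ has a log-convex derivative on $(x_0,\infty)$ if and only if $\varphi$ is convex on $(W(x_0),\infty)$. Indeed, either property makes $W'$ continuous there, and the right derivatives satisfy $(\log W')'=\varphi'\circ W$.

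*Sufficiency in (i).* Assume (c). For $t\ge0$, the set $\{x>0:\zeta(x)\ge t\}$ is an interval, because it corresponds under $u=W(x)$ to
$$\{u:1-qSu-t\varphi(u)\ge0\}.$$
The set $\{\zeta<0\}=\{qSW>1\}$ is empty or a half-line. On it, $\zeta=-(qS-1/W)\,W/W'$ is decreasing.

If $\zeta(0)\ge0$, these two facts show that $\zeta$ decreases beyond its largest maximizer, where it is nonnegative. If $\zeta(0)<0$, then $\zeta$ decreases on $[0,\infty)$. Lemma 2 gives (a) and the last assertion of (i). Trivially (a) implies (b).

*Sufficiency in (ii).* Enlarge $x_0$ so that $W'$ is log-convex on a neighbourhood of $[x_0,\infty)$. For $S<0$,
$$\zeta=\frac1{W'}+q|S|\frac W{W'}>0.$$
The function $1/W'$ is bounded on $(0,x_0]$. The function $W/W'$ increases to $1/\Phi$ and never attains this value, since $n>0$. So there is $x_1>x_0$ such that $\zeta(x_1)>\sup_{[0,x_0]}\zeta$ for all sufficiently negative $S$.

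For such $S$, the largest maximizer of $\zeta$ on $[x_0,\infty)$ is a global maximizer. By the interval argument above, $\zeta$ decreases beyond it. Lemma 2 applies.

*Necessity.* Write $V_S$ for $v_*$. Since each $v_\pi(x)$ is 1-Lipschitz in $S$, so is $V_S(x)$. Call $S$ *good* if a barrier strategy or the take-the-money-and-run strategy is optimal. For good $S$, let $a(S)$ be the level of an optimal barrier, with $a(S)=0$ if the latter strategy is used. Then $V_S$ has slope one on $[a(S),\infty)$.

Assume (b), and fix a continuity point $b>0$ of $W'$. We show in three steps that $b$ maximizes $\zeta_S$ for a suitable $S$.

*Step 1: if $a>0$ maximizes $\zeta_S$ on $(0,\infty)$, then $C:=\zeta_S(a)>0$.* For $0<y<a$,
$$qS+C\frac{W'(y)}{W(y)}\ge\frac1{W(y)}>\frac1{W(a)}=qS+C\frac{W'(a)}{W(a)}.$$
As $W'/W$ is decreasing, $C>0$.

*Step 2: the set of good $S$ with $a(S)>b$ is nonempty and bounded above.* Suppose $S$ is good and $a(S)>b$. Comparing values near $0$ in (10) shows that $a(S)$ maximizes $\zeta_S$. Step 1 gives $qSW(a(S))<1$, and hence $S<1/(qW(b))$.

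Next choose $x>b$ with $p(x)<p(b)$. Suppose $S<0$ is good and $a(S)\le b$. Starting from $x$, the optimal strategy is ruined no later than the process $b+X-X_0$. Its expected discounted dividends are at most $x+1/\Phi$, because the supremum of $X-X_0$ at an independent exponential time of rate $q$ has mean $1/\Phi$. Comparison with paying no dividends gives
$$Sp(x)\le V_S(x)\le x+1/\Phi+Sp(b).$$
This fails for sufficiently negative $S$, so all sufficiently negative good $S$ have $a(S)>b$.

*Step 3: $b$ maximizes $\zeta_{S_b}$, where $S_b$ is the supremum of the set in Step 2.* There are good $S_j\to S_b$ with $a(S_j)>b$. By density, there are also good $S_j'\to S_b$ with $a(S_j')\le b$.

Passing to the limit in (10) along $S_j$ gives
$$V_{S_b}=S_bZ+CW\quad\text{on }[0,b]$$
for some constant $C$. Since $V_{S_b}\ge v_y$, we have $C\ge\zeta_{S_b}(y)$ for all $y>0$.

Along a subsequence, $a(S_j')\to a\in[0,b]$. If $a<b$, then $V_{S_b}$ has slope one on $(a,b)$, which means that $\zeta_{S_b}=C$ there. If $a=b$, evaluating (10) at $b/2$ shows that $\zeta_{S_j'}(a(S_j'))\to C$. In both cases the continuity of $W'$ at $b$ gives $C=\zeta_{S_b}(b)$.

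By Steps 1 and 3, $C>0$ and
$$\varphi(u)\ge\frac{1-qS_bu}{C}\quad\text{for all }u>W(0),\qquad\text{with equality at }u=W(b).$$
So $\varphi$ is touched from below by an affine function at all but countably many points. The supremum of these affine functions is finite and convex, hence continuous, and it agrees with $\varphi$ off a countable set. Since $\varphi$ is right-continuous, the two functions coincide. This proves (c).

For (ii), suppose that all $S\le S_0$ are good. Repeat the argument for continuity points $b>a(S_0)$, using only terminal values in $(-\infty,S_0]$. If $S_b=S_0$, take $S_j'=S_0$. It follows that $\varphi$ is convex on $(W(a(S_0)),\infty)$. ∎

**Proof of Theorem 1.** Part (ii) follows from Proposition 1 and Theorem 2(i). Part (iii) follows from Proposition 2 and Theorem 2(ii). It remains to prove (i).

Let $\sigma>0$, let $a$ be the largest maximizer of $\zeta$, and put $v=v_a$. Define $\xi=v'-1=(\zeta(a)-\zeta)W'\ge0$ on $(0,a)$, and $\xi=0$ elsewhere. We have $v(0)=S$. Also $v\in C^2(0,\infty)$, because $v''(a-)=-\zeta'(a)W'(a)=0$ if $a>0$.

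Let
$$\Gamma v(x)=\gamma v'(x)+dv''(x)+\int\big(v(x-y)-v(x)+yv'(x)1_{\{y<1\}}\big)\,\nu(dy).$$
By Dynkin's formula and Lemma 1, it suffices to show that the continuous function $H=(\Gamma-q)v$ is nonpositive on $(0,\infty)$. By (2), $H=0$ on $(0,a]$. For $x\ge a$ with $x>0$, substitution gives
$$H(x)=-k(x)-qS-q\int_0^a\xi-\int\nu(dy)\int_{x-y}^\infty\xi(z)\,dz. \tag{11}$$

Put $A=\inf\{x>0:k(x)+qS>0\}$, which is finite and does not depend on $\sigma$. If $a>0$, then $H(a)=0$ and (11) give $k(a)+qS\le0$. Thus $a\le A$ in all cases. If $A=0$, then $a=0$ and $H=-k-qS<0$, as required.

Suppose $A>0$. Proposition 3 yields, uniformly on $[0,A]$,
$$\zeta(x)=d-\int_0^x(k+qS)+O(1/d).$$
Since $k+qS<0$ on $(0,A)$, we have $a\in(A/2,A]$ for large $d$. Moreover $\zeta(a)=d+O(1)$.

Now apply Proposition 3 to $\xi=qSW+\zeta(a)W'-1$. It shows that $\xi=O(1/d)$ on $(0,a)$, and that $\xi'$ has Lipschitz constant $O(1/d)$ on $[A/4,a]$. As $\xi$ and $\xi'$ vanish at $a$, there is $\varepsilon=O(1/d)$ such that
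$$\xi(z)\le\varepsilon\,\big(1\wedge(a-z)^2\big)\qquad\text{for all }z.$$
For $x>a$, we subtract (11) at $a$ from (11) at $x$ and use $k'\ge q$:
$$H(x)=k(a)-k(x)+\int\nu(dy)\int_{a-y}^{x-y}\xi(z)\,dz\le(x-a)\Big(\varepsilon\int(1\wedge y^2)\,\nu(dy)-q\Big).$$
The right side is negative for all sufficiently large $d$. ∎

**Remark.** Theorem 2 shows that some restrictions are needed in Theorem 1. For a Cramér–Lundberg process, $cW'=f/c+f*W'$, so $W'$ jumps at each atom of $\nu$. If $\nu$ has an atom, there is therefore an interval of terminal values for which neither type of strategy is optimal. If the atoms form an unbounded set, barrier strategies fail for arbitrarily negative $S$.

If instead $\rho\in C^1[0,\infty)$, differentiating the same equation twice gives
$$\big(W'W'''-(W'')^2\big)(0+)=-\frac{(\lambda+q)\rho'(0)+\rho(0)^2}{c^4}.$$
This is negative for Erlang(2) claims. For these claims and any $c$ and $q$, both types of strategy fail on some interval of terminal values, whereas a barrier strategy is optimal for all sufficiently negative ones.

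## Appendix A. Proof of Lemma 1

Let $\chi$ be a smooth probability density supported in $(\varepsilon,2\varepsilon)$, and put $w_\varepsilon(x)=\int w(x+y)\chi(y)\,dy$. Then $w_\varepsilon$ is smooth, with bounded first and second derivatives. Also $w_\varepsilon\ge S$ on $\mathbb R$ and $w_\varepsilon'\ge1$ on $[0,\infty)$.

For $x\ge0$ and $\delta<\varepsilon$, averaging (9) gives $E_x[e^{-qT}w_\varepsilon(X_T)]\le w_\varepsilon(x)$. Apply Dynkin's formula, divide by $t$ and let $t\downarrow0$. This gives $(\Gamma-q)w_\varepsilon\le0$ on $[0,\infty)$.

Take an admissible strategy $\pi$. Let $Y_t=U_{t+}$, and let $L^c$ be the continuous part of $L$. Itô's formula gives
$$e^{-qt}w_\varepsilon(Y_t)=w_\varepsilon(x)+\int_0^te^{-qs}(\Gamma-q)w_\varepsilon(Y_{s-})\,ds-\int_0^te^{-qs}w_\varepsilon'(Y_{s-})\,dL_s^c+\sum_{0\le s\le t}e^{-qs}\big(w_\varepsilon(Y_s)-w_\varepsilon(U_s)\big)+M_t,$$
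where $M$ is a local martingale with $M_0=0$.

For $0<s\le\tau$ we have $Y_{s-}\ge0$. If a lump sum is paid at a time $s\le\tau$, admissibility gives $0\le Y_s\le U_s$, and so $w_\varepsilon(Y_s)-w_\varepsilon(U_s)\le-(L_{s+}-L_s)$. Hence
$$w_\varepsilon(x)+M_{t\wedge\tau}\ge\int_{[0,t\wedge\tau]}e^{-qs}\,dL_s+Se^{-q(t\wedge\tau)}.$$

Take expectations along a sequence of bounded stopping times that localizes $M$ and increases to infinity. Monotone and bounded convergence give $w_\varepsilon(x)\ge v_\pi(x)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
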